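\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}

\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\Anc}{Anc}
\DeclareMathOperator{\hull}{hull}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\ind}{\perp\mkern-9.5mu\perp}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{rmk}{Remark}[section]

\title{Complete causal discovery with any number of\\ endogenous context variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A context variable is endogenous if it is driven by the system whose mechanisms it switches. G\"unther et al.\ proved that an adaptive PC algorithm recovers the skeleton of each context-specific causal graph, provided that there is one context variable and that the minimal cycles of the union graph have length at most two. We remove both restrictions and also solve the orientation problem. Our algorithm allows any number of endogenous context variables and arbitrary union cycles. In the oracle case it recovers every skeleton, and for distributions with a density it orients exactly the edges whose direction the observational distribution identifies. One rule for transferring information between contexts suffices: the parents of a context variable cannot depend on its own value. The orientations can be computed in time polynomial in the numbers of variables and contexts. For sparse systems with boundedly many context variables acting on each strongly connected component, the whole procedure is polynomial in the number of variables alone, even with exponentially many contexts. For unrestricted, compactly described systems, the orientation problem is coNP-hard.
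\end{abstract}

\section{Introduction}

Many systems switch their own causal mechanisms. In a network of reservoirs, a high water level opens a gate, and the open gate couples two basins that were separate before. A low level starts a pump, which reverses the direction of influence between two other basins. The states of gates and pumps are \emph{context indicators}. They are endogenous, there are several of them, and one can trigger another. Each joint state may have an acyclic causal graph, while the union of these graphs contains long cycles.

Causal discovery (CD) is difficult in such systems. Restricting the data to one context creates selection bias, and pooling all data hides the differences between contexts. G\"unther et al.\ \cite{Gunther} address this by choosing, for each conditioning set, between a pooled and a context-specific test. Their main theorem states that the resulting algorithm, PC-AC, recovers the skeleton of each context-specific graph. It assumes a single indicator, no union cycle through an ancestor of that indicator, and minimal union cycles of length at most two. They list long cycles as a limitation, leave orientation rules to future work, and discuss several indicators informally.

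We treat these three questions together. The main obstacle concerns orientations. One cannot choose a Markov equivalent graph in each context independently, since the chosen graphs must belong to one structural causal model (SCM). A choice in one context constrains its neighbours, and these constraints can propagate through exponentially many contexts.

Our contributions are as follows.
(1) We recover the skeleton and v-structures of every context, including the edges at indicators, for any number of indicators and any union cycles.
(2) We prove that a single transfer rule is complete. If the distribution has a density, every edge left unoriented takes both directions in models with exactly that distribution (Theorem~\ref{thm:main}).
(3) We give two polynomial-time implementations, one for explicitly listed contexts and one for sparse systems with many indicators, and we prove hardness without such restrictions (Theorem~\ref{thm:complexity}).

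\section{Related work}

The closest results are those of \cite{Gunther} and its companion paper \cite{Rabel}. The latter proves a Markov property without assuming that the different notions of context-specific graph agree. With it, \cite{Gunther} weakens its sufficiency assumption to the one that we generalize below. An intersection-graph baseline in \cite{Gunther} tolerates long cycles, with a guarantee for the edges not involving the indicator. These results all concern one indicator and skeletons.

Joint Causal Inference \cite{JCI} learns one graph from pooled data. Unobserved contexts are studied in \cite{Saeed,RabelRunge}. Lee \cite{Lee} studies where standard methods fail under endogenous contexts and when reweighting can correct them.

Models whose causal order depends on the context appear as contingent Bayesian networks in \cite{Milch}. Labeled DAGs have categorical variables and an acyclic union graph. For them, Pensar et al.\ \cite{Pensar} characterize equivalence by Markov equivalence in every context; Lemma~\ref{lem:realize} is the counterpart for our models. Hyttinen et al.\ \cite{Hyttinen} use context-specific independence to orient additional edges of labeled DAGs. Equivalence has also been characterized for CStrees \cite{Duarte}. We know of no earlier completeness theorem or polynomial-time complete orientation procedure for the setting considered here.

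Our proofs use standard and characteristic imsets \cite{Studeny,SHL}, applied to possibly cyclic graphs as in \cite{Johnson}. They also use sink elimination \cite{DorTarsi}, arc consistency \cite{Mackworth}, and the gluing of consistent tables along a clique tree \cite{Beeri}.

\section{Formal description}

\textbf{Preliminaries.} Let $V$ be a set of $n$ observed variables with standard Borel value spaces and joint distribution $P$. Every node counts as its own ancestor and descendant. A set is \emph{ancestral} if it contains the parents of its members. The \emph{pattern} of a DAG consists of its skeleton and v-structures. DAGs with the same pattern are \emph{equivalent}, written $D\sim D'$, and have the same d-separations \cite{Verma}. Their induced subgraphs $D[A]$ and $D'[A]$ are again equivalent. The \emph{CPDAG} of $D$ directs the edges on which all DAGs equivalent to $D$ agree.

A given set $\RR\subseteq V$ contains $K$ \emph{indicators}, each with between $2$ and $q$ values. A \emph{context} $r$ assigns a value to every indicator. There are $m\ge 2^K$ contexts, and we assume that each has positive probability. We write $r[R\leftarrow a]$ for $r$ with the value of $R$ replaced by $a$. Two contexts \emph{agree on} $A\subseteq V$ if they coincide on $A\cap\RR$.

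\subsection{Context-specific graphs for several indicators}

A node can react only to the indicators that it reads. The following definition expresses this graphically.

\begin{definition}
A family $(H_r)$ of DAGs on $V$, one for each context, is \textbf{coherent} if $\Pa_{H_s}(v)=\Pa_{H_r}(v)$ whenever $s$ agrees with $r$ on $\Pa_{H_r}(v)$.
\end{definition}

The true graphs will form a coherent family $(G_r)$, with parent sets $\Pa_r(v)$. A family $(H_r)$ is \textbf{compatible} if it is coherent and $H_r\sim G_r$ for every $r$. The \textbf{union graph} contains the edges of all $G_r$. Its cycles may have any length, and for $K\ge2$ they may pass through indicators.

For each strongly connected component of the union graph, including single nodes, count the indicators with a child in it. Let $\kappa\le K$ be the largest count.

\subsection{Two problems beyond short cycles and skeletons}

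\textbf{Long cycles.} PC-AC restricts a test to a context only while the indicator is adjacent to one of the tested variables. This can fail, as a smaller version of an example in \cite{Gunther} shows.

\begin{example}\label{ex:cycle}
Let $R$ be a binary root with children $A$ and $C$. The edges $A\to B$ and $C\to D$ are always present. The edge $B\to C$ is present only for $R=0$, and $D\to A$ only for $R=1$. Consider a faithful instance that is linear Gaussian in each context.

Lemma~\ref{lem:local} gives $B\ind R\mid A$ and $D\ind R\mid C$. Thus $R$ is no longer adjacent to $B$ or $D$ when PC-AC reaches conditioning sets of size two. By faithfulness, no smaller set separates $B$ from $D$. The only remaining candidate is $\{A,C\}$ on the pooled data. For fixed $a,c$,
\[
p(b,d\mid a,c)\ \propto\ p(b\mid a)\,p(d\mid c)\,\bigl(g(b)+h(d)\bigr),
\]
where $g$ and $h$ come from the two contexts and are both non-constant. Such a sum does not factorize. Hence PC-AC keeps the false edge $B-D$.
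\end{example}

\textbf{Orientations visible in no single context.} Coherence can orient edges even when there is no v-structure anywhere.

\begin{example}\label{ex:orient}
Let three binary indicators form a fixed complete DAG. A further node $Y$ has parents $R_1,R_2,R_3$ if their values are equal. Otherwise it has parents $R_i,R_{i+1}$ for the unique $i$ modulo $3$ with $(R_i,R_{i+1})=(0,1)$. This uses the classical partition of the cube into subcubes that comes from no decision tree. Every $G_r$ has a fully undirected CPDAG, and the union graph is complete. Nevertheless, all edges at $Y$ point into $Y$ in every compatible family.

To see this, suppose that the parent set $\Pi$ of $Y$ in some context $r$ misses a neighbour. By coherence, $\Pi$ is its parent set in all contexts agreeing with $r$ on $\Pi$. If $|\Pi|=1$, one of those contexts has no edge between $Y$ and $\Pi$. If $|\Pi|=2$, then $r$ is $000$ or $111$, and flipping the third indicator removes an edge between $Y$ and $\Pi$. If $\Pi=\emptyset$, then $Y$ is always a source. The second node of the complete DAG in context $000$ then has parent set $\{Y\}$, hence has it in every context. But no indicator is always adjacent to $Y$.
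\end{example}

\subsection{Assumptions}

We consider SCMs with noises $(\eta_v)_{v\in V}$ and context-specific graphs $G_r$ satisfying the following.

\begin{enumerate}[label=(A\arabic*)]
\item \textbf{Causal sufficiency.} The noises are jointly independent.
\item \textbf{Weak context-acyclicity.} Each $G_r$ is a DAG.
\item \textbf{Weak context-sufficiency.} There are measurable maps $f_{v,r}$ with $v=f_{v,r}(\Pa_r(v),\eta_v)$ almost surely on $\{\RR=r\}$. If $s$ agrees with $r$ on $\Pa_r(v)$, then $\Pa_s(v)=\Pa_r(v)$ and $f_{v,s}=f_{v,r}$.
\item \textbf{Faithfulness.} For every context $r$, all $Z\subseteq V\setminus\RR$ and $I\subseteq\RR$, and distinct $X,Y\notin Z\cup I$: if $X\ind Y\mid Z,\,I=r_I$, then $Z$ d-separates $X$ and $Y$ in $G_r[V\setminus I]$.
\end{enumerate}

\begin{rmk}\label{rmk:source}
For $K=1$, take $G_r=G^{\mathrm{descr}}_{R=r}$, the descriptive graph of \cite{Gunther}. We use the usual convention that mechanisms can be written as functions of their graphical parents and noise; \cite{Gunther} also relies on it when treating its graphs as ordinary causal graphs. Then (A3) is the weak context-sufficiency of \cite{Gunther}: nodes that are not children of $R$ keep their union-graph parents in every context. It follows from the single-graph-sufficiency assumed in their theorem, under which $G_r$ also equals their physical graph. The cases $I=\emptyset$ and $I=\{R\}$ of (A4) follow from the two parts of their $r$-faithfulness. To recover the skeleton of $G_r$, we need (A4) only for that $r$.
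\end{rmk}

\section{Complete causal discovery with endogenous context variables}

\subsection{Method}

The algorithm takes a bound $k\ge\kappa$; the choice $k=K$ is always valid. In context $r$, a test of $X\ind Y\mid Z,\,I=r_I$ is \emph{admissible} for the ordered pair $(X,Y)$ if
\begin{itemize}
\item $Z$ is a set of current neighbours of $Y$ outside $\RR\cup\{X\}$, and
\item $I\subseteq\RR\setminus\{X,Y\}$ and $|I|\le k$.
\end{itemize}
The test pools over the indicators outside $I$. Members of $I$ need not be adjacent to $X$ or $Y$, which repairs Example~\ref{ex:cycle}. As in conservative PC \cite{Ramsey}, v-structures are decided by inspecting several separating sets.

\begin{algorithm}[ht]
\caption{Complete CD with endogenous context variables}\label{algo}
\begin{algorithmic}[1]
\State \textbf{Input:} samples of $V$, the indicator set $\RR$, a bound $k$
\For{each context $r$}
  \State Start from the complete undirected graph on $V$
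  \For{$\ell=0,\dots,n-2$ and each ordered adjacent pair $(X,Y)$}
    \State Delete $X-Y$ if an admissible test with $|Z|=\ell$ gives independence
  \EndFor
  \For{each path $X-W-Y$ with $X,Y$ non-adjacent}
    \If{an admissible test for $(X,Y)$ or $(Y,X)$ with $W\notin Z\cup I$ gives independence}
      \State Mark the v-structure $X\to W\leftarrow Y$
    \EndIf
  \EndFor
  \State Let $\HH_r$ be the set of DAGs with the pattern found
\EndFor
\While{there are $r,R,a$ and $H\in\HH_r$ such that no $H'\in\HH_{r[R\leftarrow a]}$ has $\Pa_{H'}(R)=\Pa_H(R)$}
  \State Delete $H$ from $\HH_r$ \Comment{transfer rule}
\EndWhile
\State \Return for each $r$ the skeleton $\widehat G_r$, with the edges directed on which all of $\HH_r$ agree
\end{algorithmic}
\end{algorithm}

The sets $\HH_r$ specify the output. The implementations in Theorem~\ref{thm:complexity} do not list them.

\subsection{Theoretical results}

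\textbf{Markov properties.} Every missing edge has a witness that fixes at most $\kappa$ indicators and avoids the common children of its endpoints.

\begin{lemma}\label{lem:markov}
Assume (A1)--(A3). Two non-adjacent nodes of $G_r$ can be named $X,Y$ so that
\[
X\ind Y\mid \Pa_r(Y)\setminus\RR,\ I=r_I
\]
for some $I\subseteq\RR\setminus\{X,Y\}$ with $|I|\le\kappa$ and $I\subseteq\Anc_{G_r}(\{X,Y\})$.
\end{lemma}

The proof is in Sec.~\ref{app:markov}.

\medskip
\textbf{Recovery of the patterns.} Faithfulness excludes false witnesses.

\begin{lemma}\label{lem:pattern}
Assume (A1)--(A3), (A4) for the context $r$, and $k\ge\kappa$. In the oracle case, Algorithm~\ref{algo} finds the pattern of $G_r$.
\end{lemma}

\begin{proof}
By (A4), no edge of $G_r$ is deleted. The test of Lemma~\ref{lem:markov} therefore stays admissible, and every other edge is deleted. Now let $X-W-Y$ be a path with non-adjacent endpoints. If $W$ is a collider, it is not an ancestor of $X$ or $Y$, so that test avoids $W$ and the triple is marked. If $W$ is a non-collider and $W\notin Z\cup I$, the path is open given $Z$ in $G_r[V\setminus I]$. By (A4), the triple is not marked.
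\end{proof}

If $G_r$ has maximum degree $d$, only sets with $|Z|\le d$ are tested. For one indicator, the usual worst-case bound on the number of PC tests is thus doubled.

\medskip
\textbf{Extension property.} The transfer rule checks only the parents of one indicator, in two contexts at a time. The central step is that this check captures all constraints imposed by coherence.

\begin{lemma}\label{lem:extend}
Let $(G_r)$ be coherent, and let each $\HH_r$ be a set of DAGs equivalent to $G_r$. Suppose that for every $r$, $H\in\HH_r$, indicator $R$ and value $a$, some $H'\in\HH_{r[R\leftarrow a]}$ has $\Pa_{H'}(R)=\Pa_H(R)$. Then for every $r$ and $H\in\HH_r$ there is a compatible family $(H_s)$ with $H_r=H$.
\end{lemma}

The proof, in Sec.~\ref{app:extend}, splices DAGs from neighbouring contexts. The children of $R$ take their parents from one DAG and all other nodes from the second. An imset identity shows that this preserves acyclicity and the pattern. Induction over the indicators then produces the family.

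\medskip
\textbf{Realizability.} We say that $P$ \emph{has a density} if it has one with respect to a product of $\sigma$-finite measures. Discrete, continuous and mixed data are allowed. The next lemma is proved in Sec.~\ref{app:realize}.

\begin{lemma}\label{lem:realize}
Assume (A1)--(A4), and let $P$ have a density. Every compatible family is the family of context-specific graphs of an SCM that satisfies (A1)--(A4) and has distribution $P$.
\end{lemma}

\textbf{Soundness and completeness of the algorithm.}

\begin{thm}\label{thm:main}
Assume (A1)--(A4), with any number of indicators and arbitrary union cycles, and let $k\ge\kappa$. In the oracle case, the following hold for every context $r$.
\begin{enumerate}[label=(\roman*)]
\item $\widehat G_r$ has the skeleton of $G_r$, including the edges at indicators.
\item Every directed edge of $\widehat G_r$ belongs to the graph of context $r$ in every SCM that satisfies (A1)--(A4) and has distribution $P$.
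\item Every undirected edge of $\widehat G_r$ takes both directions, in context $r$, among compatible families. If $P$ has a density, it takes both directions among SCMs that satisfy (A1)--(A4) and have distribution $P$.
\end{enumerate}
\end{thm}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:pattern}. Let $(H_r)$ be compatible. Initially $H_r\in\HH_r$ for all $r$. Since $R$ is not its own parent, coherence gives it the same parents in $H_r$ and $H_{r[R\leftarrow a]}$. Hence no member of this family can be the first of them to be deleted. Conversely, the final sets satisfy the hypothesis of Lemma~\ref{lem:extend}. Thus, on termination,
\[
\HH_r=\{H_r : (H_s)\text{ is a compatible family}\}.
\]
Together with Lemma~\ref{lem:realize}, this proves (iii). For (ii), apply Lemma~\ref{lem:pattern} with $k=K$ to both SCMs. The tests have the same outcomes, so the patterns agree and the second SCM has a compatible family.
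\end{proof}

By Remark~\ref{rmk:source}, part (i) gives the recovery guarantee of \cite[Thm.~1]{Gunther} without its conditions on union cycles. By (iii), when $P$ has a density, no method that is sound under (A1)--(A4) can orient a further edge from observational data. This includes methods that use more than independence tests.

\medskip
\textbf{Scaling properties.} The following theorem is proved in Sec.~\ref{app:complexity}.

\begin{thm}\label{thm:complexity}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Given the $m$ patterns of a coherent family, all $\widehat G_r$ can be computed in $2^Km\,n^{O(1)}\le m^2n^{O(1)}$ operations.
\item Fix $\Delta$, $q$ and $k$. Assume (A1)--(A4), $\kappa\le k$, and that the skeleton of the union graph has maximum degree at most $\Delta$. With a number of oracle tests and an amount of time polynomial in $n$, one can compute tables from which any $\widehat G_r$ can be read off in polynomial time. The number of indicators is unrestricted.
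\item Suppose a coherent family is described by giving, for each directed edge, its set of contexts as a disjunction of conjunctions of at most four conditions $R=a$. Deciding whether a given edge of $\widehat G_r$ is directed is coNP-hard.
\end{enumerate}
\end{thm}

In (a) and (c), $\widehat G_r$ denotes the result of applying the transfer rule to the patterns of the given family.

\section{Discussion and conclusion}

Neither long union cycles nor interacting endogenous indicators prevent the recovery of context-specific skeletons. Once the patterns are known, all further identifiable orientations follow from the fact that an indicator cannot select its own parents. For one indicator the criterion is particularly simple: a DAG with the right pattern is possible in context $r$ exactly when its parent set of $R$ occurs in the equivalence class of every context.

\textbf{Limitations.} Our results concern the oracle case, and we report no simulations. We retain causal sufficiency and weak context-sufficiency. Indicators must be observed, and all combinations of their values must occur. Tests that fix many indicators have few samples. Completeness is relative to (A1)--(A4), so parametric assumptions can identify more.

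\textbf{Future work.} We do not know whether the bound on $\kappa$ can be dropped from Theorem~\ref{thm:complexity}(b). It is used only for the tests. Complete orientation with hidden confounders is not addressed here.

\appendix

\section{Theoretical properties of the algorithm}

\subsection{Proof of the Markov property}\label{app:markov}

Assume (A1)--(A3). For a vector $x$ of values, let $r(x)$ be its indicator part. We first show that
\[
x_v=f_{v,r(x)}\bigl(x_{\Pa_{r(x)}(v)},\eta_v\bigr),\qquad v\in V,
\]
has exactly one solution for every noise value $\eta$.

For existence, start with $A=\emptyset$ and maintain values on $A$ with the following property: in every context $s$ consistent with them, $A$ is ancestral in $G_s$ and the equations of $A$ hold. Choose such an $s$ and a source $v$ of $G_s[V\setminus A]$ by a fixed rule. The parents of $v$ lie in $A$. By (A3), its parents and mechanism are the same in all contexts still consistent. Evaluate this mechanism and add $v$ to $A$. After $n$ steps we have a measurable solution $\varphi(\eta)$.

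Let $x$ and $x'$ be solutions for $\eta$ and $\eta'$. Then
\begin{equation}\label{eq:stable}
A\text{ ancestral in }G_{r(x)}\ \text{ and }\ \eta_A=\eta'_A\quad\Longrightarrow\quad x_A=x'_A .
\end{equation}
Indeed, proceed along a topological order of $A$. If $x$ and $x'$ agree on $\Pa_{r(x)}(v)$, then by (A3) both use the same mechanism at $v$ with the same inputs. Taking $A=V$ gives uniqueness. In particular, the observed variables equal $\varphi(\eta)$ almost surely.

\begin{lemma}\label{lem:local}
Let $\Pa_r(Y)\cap\RR\subseteq I\subseteq\RR$ and $\Pa_r(Y)\cup I\subseteq W\subseteq V$. Suppose that $W$ contains no descendant of $Y$ in $G_s$ whenever $s$ agrees with $r$ on $I$. Then, on the event $I=r_I$, the conditional law of $Y$ given $W=w$ is the law of $f_{Y,r}(w_{\Pa_r(Y)},\eta_Y)$.
\end{lemma}

\begin{proof}
Let $E=\{\eta:\varphi_I(\eta)=r_I\}$. For $\eta\in E$, the non-descendants of $Y$ in $G_{r(\varphi(\eta))}$ form an ancestral set containing $W$ but not $Y$. By \eqref{eq:stable}, changing $\eta_Y$ changes neither $\varphi_W$ nor membership in $E$. Thus $E$, and $W$ on $E$, are determined by the other noises, which are independent of $\eta_Y$. On $E$, (A3) gives $Y=f_{Y,r}(\Pa_r(Y),\eta_Y)$.
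\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:markov}]
We choose $I\supseteq\Pa_r(Y)\cap\RR$ and apply Lemma~\ref{lem:local} to $W=\Pa_r(Y)\cup I\cup\{X\}$. Let $s$ agree with $r$ on $I$. Then $\Pa_s(Y)=\Pa_r(Y)$, so these parents are not descendants of $Y$ in $G_s$. It remains to check the other members of $W$.

\emph{Case (a): the nodes lie in different strongly connected components of the union graph.} Name them so that $X$ is not a descendant of $Y$ in that graph. Then $I=\Pa_r(Y)\cap\RR$ works.

\emph{Case (b): they lie in the same component $C$.} Name them so that $Y\notin\Anc_{G_r}(X)$, and put $A=\Anc_{G_r}(X)\cap C$. Let $I$ consist of the indicators that are parents in $G_r$ of a node of $A\cup\{Y\}$. Then $|I|\le\kappa$ and $I\subseteq\Anc_{G_r}(\{X,Y\})$. Acyclicity, non-adjacency and the choice of names give $X,Y\notin I$.

The nodes of $A$ have the same parents in $G_s$ as in $G_r$. A directed path in $G_s$ from $Y$ to $A$ would stay inside $C$. Traced backwards, it would never leave $A$, contradicting $Y\notin A$. So neither $X\in A$ nor any parent of a node of $A$ is a descendant of $Y$ in $G_s$.
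\end{proof}

\subsection{Proof of the extension property}\label{app:extend}

For $B\subseteq V$, let $\delta_B$ be the unit vector indexed by $B$. For a directed graph $D$ without self-loops, put
\[
u_D=\sum_{v}\bigl(\delta_{\Pa_D(v)\cup\{v\}}-\delta_{\Pa_D(v)}\bigr).
\]
Up to sign and an additive constant, this is the standard imset \cite{Studeny}. The next lemma is standard when $D$ is known to be acyclic.

\begin{lemma}\label{lem:imset}
For a DAG $G$ and a directed graph $D$ on the same nodes, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $D$ is a DAG equivalent to $G$.
\item $u_D=u_G$.
\item $D$ is an orientation of the skeleton of $G$, with the same v-structures and no directed triangle.
\end{enumerate}
\end{lemma}

\begin{proof}
Equivalent DAGs are joined by a sequence of reversals of covered edges, that is, edges $a\to b$ with $\Pa(b)=\Pa(a)\cup\{a\}$ \cite{Chickering}. Such a reversal preserves $u$, so (i) implies (ii).

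For nonempty $U$, the sum $\sum_{B\supseteq U}u_D(B)$ counts the nodes $v\in U$ with $U\setminus\{v\}\subseteq\Pa_D(v)$. Under (ii), these counts agree for $D$ and $G$. The counts for pairs show that $D$ orients the skeleton of $G$. On a triple with two edges, the count is $1$ exactly for a v-structure. On a triangle, it is $1$ for an acyclic orientation and $0$ for a cyclic one. This gives (iii).

Under (iii), a shortest directed cycle of $D$ would be chordless and have length at least four. The DAG $G$ has a collider on this cycle. That collider is a v-structure of $G$ absent from $D$, a contradiction. This gives (i).
\end{proof}

Write $D\approx_R D'$ if $R$ has the same children in both graphs and every node other than these children has the same parents in both. This is an equivalence relation. A family is \emph{coherent in direction $R$} if $H_r\approx_R H_s$ whenever $r$ and $s$ differ only at $R$. Changing one indicator at a time shows that coherence is equivalent to coherence in every direction.

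\begin{lemma}[Splicing]\label{lem:splice}
Let $G\approx_R G'$, $D\sim G$ and $D'\sim G'$ be DAGs with $\Pa_D(R)=\Pa_{D'}(R)$. Then $R$ has the same set $C$ of children in $D$ and $D'$. Define $D\star_R D'$ by giving the nodes of $C$ their parents in $D'$, and all other nodes their parents in $D$. This graph is a DAG equivalent to $G'$, and $D\star_R D'\approx_R D$.
\end{lemma}

\begin{proof}
The neighbours of $R$ are the same in all four graphs, which gives the first claim. Let $u^0$ denote the part of $u$ supported on sets not containing $R$. Then
\[
u_D^0=\sum_{v\notin C\cup\{R\}}\bigl(\delta_{\Pa_D(v)\cup\{v\}}-\delta_{\Pa_D(v)}\bigr)-\delta_{\Pa_D(R)} .
\]
The analogous formulas for $G$ and $G'$ give $u_G^0=u_{G'}^0$. By Lemma~\ref{lem:imset}, $u_D^0=u_{D'}^0$. Since $R$ has the same parents in $D$ and $D'$, the nodes outside $C$ contribute the same total to $u_D$ and to $u_{D'}$. Hence $u_{D\star_R D'}=u_{D'}=u_{G'}$, and Lemma~\ref{lem:imset} applies. The last claim holds by construction.
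\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extend}]
For $J\subseteq\RR$, let $Q(r,J)$ be the set of contexts equal to $r$ outside $J$. We prove the following by induction on $|J|$. For every $r$ and $H\in\HH_r$ there are DAGs $H_s\sim G_s$, for $s\in Q(r,J)$, that satisfy $H_r=H$ and are coherent in every direction of $J$. The case $J=\emptyset$ is trivial, and $J=\RR$ is the lemma.

Let $R$ be the first member of $J$ in a topological order of $H$. Put $J'=J\setminus\{R\}$, $\Pi=\Pa_H(R)$ and $b=r_R$. Then $\Pi\cap J=\emptyset$. For each value $a$, choose $H^a\in\HH_{r[R\leftarrow a]}$ in which $R$ has parent set $\Pi$, with $H^b=H$.

By induction, $H^a$ extends to a family on $Q(r[R\leftarrow a],J')$. These sets partition $Q(r,J)$. We obtain DAGs $F_s\sim G_s$ for all $s\in Q(r,J)$, coherent in the directions of $J'$. Since $\Pi\cap J'=\emptyset$, the node $R$ has parent set $\Pi$ in every $F_s$. We may therefore define
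\[
H_s=F_{s[R\leftarrow b]}\star_R F_s .
\]
As $G_{s[R\leftarrow b]}\approx_R G_s$, Lemma~\ref{lem:splice} gives $H_s\sim G_s$. Also $H_r=H$. The relation $H_s\approx_R F_{s[R\leftarrow b]}$ gives coherence in direction $R$.

Finally, let $s,t$ differ only at $R'\in J'$, and suppose $R'\notin\Pa_{H_s}(v)$. If $v$ is a child of $R$ in $H_s$, then
\[
\Pa_{H_s}(v)=\Pa_{F_s}(v)=\Pa_{F_t}(v).
\]
This set contains $R$, so it equals $\Pa_{H_t}(v)$. Otherwise,
\[
\Pa_{H_s}(v)=\Pa_{F_{s[R\leftarrow b]}}(v)=\Pa_{F_{t[R\leftarrow b]}}(v).
\]
This set omits $R$, so again it equals $\Pa_{H_t}(v)$. By symmetry in $s$ and $t$, the family is coherent in direction $R'$.
\end{proof}

\subsection{Proof of realizability}\label{app:realize}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
Let $p$ be the density and $p_B$ its marginal on $B$, with $p_\emptyset=1$. Fix $r$ and a topological order of $G_r$, and let $W$ be the set of predecessors of $v$. By coherence, $W$ is ancestral in every context agreeing with $r$ on $W$. Apply Lemma~\ref{lem:local} to $W$ and to $\Pa_r(v)$, in each case fixing all indicators in the set. Where these indicators match $r$, the conditional laws of $v$ given the two sets are the same kernel. The chain rule gives
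\begin{equation}\label{eq:factor}
p(x)=\prod_v\frac{p_{\Pa_r(v)\cup\{v\}}(x)}{p_{\Pa_r(v)}(x)}=\prod_{B\subseteq V}p_B(x)^{u_{G_r}(B)}
\end{equation}
for $P$-almost every $x$ with $r(x)=r$. All marginals here are positive and finite $P$-almost everywhere.

Let $(H_r)$ be compatible. For a node $v$ and a set $\Pi\not\ni v$, take the kernel with density $p_{\Pi\cup\{v\}}/p_\Pi$ where $0<p_\Pi<\infty$, and density $p_{\{v\}}$ elsewhere. Every probability kernel into a standard Borel space is the law of a measurable function of its argument and a uniform noise \cite{Kallenberg}. Call this function $g_{v,\Pi}$. Use independent noises and the mechanisms $f'_{v,r}=g_{v,\Pa_{H_r}(v)}$. By coherence and Sec.~\ref{app:markov}, they define a uniquely solvable SCM satisfying (A1)--(A3).

Apply Lemma~\ref{lem:local} to this SCM along a topological order of $H_r$. On $\{\RR=r\}$, its law has a density $p'$ equal to the product of the chosen kernel densities. Since $u_{H_r}=u_{G_r}$, equation \eqref{eq:factor} gives $p'=p$ almost everywhere on $\{p>0\}$. Both densities integrate to one, so the laws coincide. Finally, (A4) carries over because $H_r[V\setminus I]\sim G_r[V\setminus I]$.
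\end{proof}

\section{Complexity}\label{app:complexity}

Call $X\to Y$ \emph{possible in $r$} if it belongs to $H_r$ for some compatible family. By the proof of Theorem~\ref{thm:main}, computing $\widehat G_r$ amounts to deciding which directions are possible. That part of the proof uses only the coherence of $(G_r)$.

\subsection{Explicitly listed contexts}

Call a set \emph{closed} for a DAG $G$ if it is ancestral in some DAG equivalent to $G$.

\begin{lemma}\label{lem:hull}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $A$ is ancestral in a DAG $D$, replacing $D[A]$ by an equivalent DAG gives a DAG equivalent to $D$.
\item Every set $J$ has a smallest closed superset $\hull(J)$. If $A\supseteq J$ is closed, this hull is the same for $G$ and for $G[A]$.
\item The hull can be computed from the pattern in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The replacement preserves $u_D$, so Lemma~\ref{lem:imset} applies.

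(ii) Let $A$ be ancestral in $D\sim G$ and $B$ in $D'\sim G$. Replacing $D[A]$ by $D'[A]$ makes $A\cap B$ ancestral. Thus intersections of closed sets are closed. A subset of $A$ is closed for $G$ exactly when it is closed for $G[A]$: one direction is restriction, and the other is (i).

(iii) Start with $A=V$. While some $v\in A\setminus J$ is a sink of a DAG equivalent to $G[A]$, remove it. As in \cite{DorTarsi}, this can be checked on the pattern of $G[A]$. The node $v$ must be a tail of no v-structure, and any two non-adjacent neighbours of $v$ must form a v-structure at $v$. These conditions are necessary, and under them we can direct all edges at $v$ towards $v$ without changing the pattern.

The set $A$ stays closed and contains $J$. If $A\neq\hull(J)$, take a DAG equivalent to $G[A]$ in which $\hull(J)$ is ancestral. It has a sink outside $\hull(J)$, so the procedure continues.
\end{proof}

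\begin{proof}[Proof of Theorem~\ref{thm:complexity}(a)]
Fix $X,Y$, put $T=\RR\cup\{X,Y\}$, and write $\hull_s$ for the hull for $G_s$. We describe a game in which one player orders $T$ and an opponent chooses the indicator values.

A \emph{position} $(J,\sigma)$ consists of a set $J\subseteq T$ and values $\sigma$ for $J\cap\RR$. A move $y\in T\setminus J$ is \emph{legal} if
\begin{itemize}
\item the set $U=\hull_s(J\cup\{y\})$ and the pattern of $G_s[U]$ are the same for all $s$ extending $\sigma$, and
\item $U\cap T=J\cup\{y\}$.
\end{itemize}
The successor positions add $y$ to $J$, with one successor for each value if $y$ is an indicator. A legal move is \emph{winning} if all its successors are winning. A position is winning if $J=T$ or it has a winning move.

\emph{Claim.} Let $X,Y$ be adjacent in $G_r$. Then $X\to Y$ is possible in $r$ if and only if $T$ can be played by winning moves, with $X$ before $Y$, when the indicator values are taken from $r$.

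Suppose first that $(H_s)$ is compatible and $H_r$ contains $X\to Y$. Call $(J,\sigma)$ \emph{good} if $\Anc_{H_s}(J)\cap T=J$ for all $s$ extending $\sigma$. The empty position is good. At a good position with $J\ne T$, take any such $s$, and let $y$ be the first member of $T\setminus J$ in a topological order of $H_s$. Put $A=\Anc_{H_s}(J\cup\{y\})$. Then $A\cap T=J\cup\{y\}$, and $y$ has no child in $A$. So every indicator with a child in $A$ belongs to $J$.

By coherence, the nodes of $A$ have the same parents in all $H_t$ with $t$ extending $\sigma$. Hence the successors are good, and $y$ is legal by Lemma~\ref{lem:hull}(ii). Backward induction shows that all such moves are winning. Following a topological order of $H_r$ gives the required play.

Conversely, fix a winning move at each winning position, using the given moves along $r$. Every context $s$ then determines a play $y_1,y_2,\dots$, with hulls $\emptyset=U_0\subseteq U_1\subseteq U_2\subseteq\cdots$. Construct DAGs $D_i$ on $U_i$ recursively. Choose a DAG equivalent to $G_s[U_i]$ in which $U_{i-1}$ is ancestral, and replace its restriction to $U_{i-1}$ by $D_{i-1}$. By legality, this choice can be made from the play up to the move $y_i$, before any value of $y_i$ is revealed.

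One further step, with $V$ in place of $U_i$, gives a DAG $F_s\sim G_s$. Each $U_i$ is ancestral in $F_s$ and induces $D_i$. If two contexts differ only at $R=y_i$, they share $D_i$, so they give $R$ the same parents. Lemma~\ref{lem:extend} therefore applies to $\HH_s=\{F_s\}$. Along $r$, some $U_i$ contains $X$ but not $Y$, so $F_r$ contains $X\to Y$. This proves the claim.

There are at most $2^{K+2}m$ pairs $(J,s)$, and at most that many positions. Compute all hulls, then the legal moves, and then the winning moves by backward induction. For each $r$, the criterion of the claim is a reachability problem on the subsets of $T$. Repeating this for all $X,Y$ takes $2^Km\,n^{O(1)}$ operations.
\end{proof}

\subsection{Sparse systems with many indicators}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}(b)]
\emph{Tests.} For every pair, run all tests with $|Z|\le\Delta$ and $|I|\le k$, for all values of $I$. There are $O(n^{\Delta+k+2})$ of them. The proof of Lemma~\ref{lem:pattern} shows how to read the pattern of any given context from their results.

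Let $\Gamma$ be the skeleton of the union graph, and fix a context $r^0$. If $X\in\Pa_r(Y)$, the same holds in the context equal to $r$ on $\Pa_r(Y)$ and to $r^0$ elsewhere. So $\Gamma$ is found by inspecting the polynomially many contexts differing from $r^0$ in at most $\Delta$ indicators.

\emph{Tables.} Let $N[v]$ consist of $v$ and its neighbours in $\Gamma$. Let $B_v$ be the set of indicators within distance three of $v$. By coherence, the pattern induced on the nodes within distance two of $v$ depends only on the values of $B_v$.

For each assignment to $B_v$, make one table. Its entries are the orientations of the pattern's edges meeting $N[v]$ that have exactly the prescribed v-structures centred in $N[v]$, and no directed triangle inside $N[v]$. An entry assigns a parent set to every node of $N[v]$. Write $\TT(v,r)$ for the table selected by $r$. There are $O(n)$ tables, each of bounded size. Apply the following deletions until nothing changes.
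\begin{enumerate}[label=(D\arabic*)]
\item Delete an entry of $\TT(v,r)$ if, for some $w$, no entry of $\TT(w,r)$ assigns the same parent sets to $N[v]\cap N[w]$.
\item For an indicator $R$, delete an entry of $\TT(R,r)$ if, for some $a$, no entry of $\TT(R,r[R\leftarrow a])$ assigns the same parents to $R$.
\end{enumerate}
Each condition involves the values of boundedly many indicators, so this takes polynomial time.

In a compatible family, the parents of a node are among its neighbours in $\Gamma$. By coherence, the parent sets on $N[v]$ depend only on the values of $B_v$. The family thus defines one entry in each table, and none of these entries can be the first of them to be deleted. In particular, the final tables are nonempty.

\emph{Gluing.} Let $\HH_r$ consist of the DAGs equivalent to $G_r$ in which each node $v$ has a parent set assigned to it by a surviving entry of $\TT(v,r)$. We claim that every such surviving parent set occurs in a member of $\HH_r$.

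Fix $r$. For $Q\subseteq N[v]$, let $\TT(Q)$ be the set of assignments of parent sets to $Q$ made by entries of $\TT(v,r)$. By (D1), it does not depend on $v$. For $Q'\subseteq Q$, the set $\TT(Q')$ is the projection of $\TT(Q)$.

By \cite{Meek}, the CPDAG of $G_r$ is obtained from its v-structures by repeatedly applying three rules:
\begin{itemize}
\item $a\to b-c$, with $a,c$ non-adjacent, gives $b\to c$;
\item $a\to b\to c$ and $a-c$ give $a\to c$;
\item $a-c\to b$, $a-d\to b$ and $a-b$, with $c,d$ non-adjacent, give $a\to b$.
\end{itemize}
The first two take place inside $N[b]$ and the third inside $N[a]$. Violating a rule creates a new v-structure or a directed triangle there. By induction, every directed edge $a\to b$ of the CPDAG has that direction in all elements of $\TT(\{a,b\})$.

The CPDAG has no partially directed cycle, and its undirected components are chordal \cite{AMP}. The maximal cliques of a chordal graph can be ordered, starting from any one of them, so that each meets the union of its predecessors inside a single predecessor. Every clique $Q$ lies in $N[w]$ for $w\in Q$. Along this order we can therefore choose elements of the sets $\TT(Q)$ that agree on overlaps. Do this in each component, including singletons. In the component of $v$, start with an element giving $v$ the desired parents.

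These choices define a directed graph $D$. It gives the directed edges of the CPDAG their correct directions. Every other edge lies in a chosen clique and receives exactly one direction. The v-structures are correct, since each parent set comes from a table entry. A directed triangle would lie in one undirected component, hence in one chosen clique, which is impossible. By Lemma~\ref{lem:imset}, $D\in\HH_r$. This proves the claim.

The claim and (D2) give the hypothesis of Lemma~\ref{lem:extend}. Hence $X\to Y$ is possible in $r$ exactly when a surviving entry of $\TT(Y,r)$ contains it.
\end{proof}

\subsection{Hardness}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}(c)]
Take a 3-CNF formula in $z_1,\dots,z_N$. Introduce a binary indicator for each of the $2N$ literals, an indicator $S$ with values $0,\dots,N$, and two further nodes $Y,W$. Start from the order $S,z_1,\bar z_1,\dots,z_N,\bar z_N,Y$, and define $G_r$ as follows.
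\begin{itemize}
\item If $S=0$, take the complete DAG in this order. Add $W\to Y$ exactly when all literal indicators of some clause equal $1$.
\item If $S=i\ge1$, move $\bar z_i$ to the end, take the complete DAG, and delete $z_i\to\bar z_i$.
\end{itemize}
There are no other edges at $W$. The nodes $S$ and $W$ never have parents. Every other node has $S$ as a parent, and its parent set is determined by $S$, except for $Y$ when $S=0$. In that case all indicators are parents of $Y$. So the family is coherent, and it has a polynomial-size description of the stated form.

Let $\mathbf 0$ be the all-zero context. The edge $S\to Y$ belongs to $G_{\mathbf 0}$. It suffices to show that $Y\to S$ is possible in $\mathbf 0$ exactly when the formula is satisfiable.

Suppose a compatible family has $Y\to S$ in $H_{\mathbf 0}$. The set $A=\Anc_{H_{\mathbf 0}}(Y)$ is a clique containing neither $S$ nor $W$. Let $\Lambda$ be its set of literals. By coherence, $A$ is an ancestral clique in every context that is zero on $\Lambda$. Taking $S=i$ shows that $\Lambda$ does not contain both $z_i$ and $\bar z_i$. Now take $S=0$ and set all literals outside $\Lambda$ to $1$. A clause disjoint from $\Lambda$ would produce the v-structure $W\to Y\leftarrow S$, although $A$ is ancestral. Thus $\Lambda$ is consistent and meets every clause, so the formula is satisfiable.

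Conversely, let $\Lambda$ be the set of true literals of a satisfying assignment and $\Lambda'$ the set of false literals, each in a fixed order. In context $r$, use the order
\[
\Lambda,\ Y,\ S,\ \Lambda'\quad\text{if $r$ is zero on $\Lambda$},\qquad\qquad
\Lambda,\ S,\ \Lambda',\ Y\quad\text{otherwise}.
\]
If $S=i\ge1$, move the false literal of variable $i$ to the end. Let $H_r$ be the complete DAG in the resulting order, with the edge between $z_i$ and $\bar z_i$ deleted if $S=i\ge1$. Add $W\to Y$ when $G_r$ contains it.

The skeletons of $H_r$ and $G_r$ agree. If $W\to Y$ is absent, neither graph has a v-structure. If it is present, then $S=0$ and some member of $\Lambda$ has value $1$. So $Y$ is last in both graphs and the v-structures agree. Hence $H_r\sim G_r$.

The node $W$ never has parents. When $S=i\ge1$, the false literal of variable $i$ has a parent set determined by its parent $S$. In every other case, all predecessors of a node are its parents, and their values determine its parent set. Thus $(H_r)$ is coherent, and $H_{\mathbf 0}$ contains $Y\to S$.
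\end{proof}

\end{document}
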